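# Shared Feature Extractors under Covariate Shift: Optimal Few-Shot Learning and the Limits of Source Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-dimensional subspace of $\mathbb R^d$ shared by many regression sources, each with $n$ samples and its own unknown covariate distribution. Known optimal estimators need $n\gtrsim d$, restrict the covariances, or estimate a different subspace. We give a polynomial-time estimator that attains the minimax principal angle error, up to logarithmic factors, once $n$ exceeds $k$ by a polylogarithmic factor. It allows arbitrarily imbalanced local heads, discards no source, and also applies to nonlinear models. Its main ingredient is a set of complex sample weights that cancels the bias of a nonlinear iteration. The sample requirement is nearly necessary: for $n\le k$, the error cannot decay faster than polylogarithmically in the number of sources. For $n\le k^\beta$ with $\beta<1$, we also construct balanced, well-specified populations on which a genie succeeds by discarding half of the sources, while every data-driven method fails.

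## 1 Introduction

A shared feature extractor is most useful when no source can learn its own model, that is, when $n\ll d$. Sources such as hospitals or devices also differ in their inputs. These two facts are hard to handle together, because a source with $n\ll d$ samples cannot estimate its own covariance.

Wang, McLaughlin and Su (2026) asked whether sources that look useful can damage a shared representation. They proposed keeping a subpopulation with well-conditioned local heads, and showed that a large enough subpopulation of this kind gives the optimal rate. Their selection guarantee assumes that the heads are known. Following Niu et al. (2024), they also place the shared structure on the vectors $\mathbb E[yx]$. Under covariate shift, these vectors need not span the same space as the regression parameters.

**Question.** *When sources differ in both heads and inputs, can all of them be used safely? If not, can the harmful ones be found from data?*

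Suppose there are $M$ sources and $N=Mn$ samples, and let $\lambda_k$ be the strength of the weakest shared direction. For standard Gaussian inputs, the benchmark error is $\mathcal R(\lambda_k)\wedge1$, where

$$\mathcal R(\lambda)=\sqrt{\frac{d}{N\lambda}}+\sqrt{\frac{Md}{N^2\lambda^2}}.$$

**Technical question.** *How large must $n$ be for an efficient algorithm to attain this error under unknown covariate shift?*

**Contributions.**

- For $n\ge k\,\mathrm{polylog}(Nd)$, we attain $\widetilde O(\mathcal R(\lambda_k))$ in polynomial time. No warm start, incoherence condition or balance condition is needed (Theorem 1).
- For $n\le k$, an arbitrarily small spread in the covariances allows instances with error of order at least $1/\log^2M$ (Theorem 2).
- For $n\le k^\beta$, negative transfer can be information-theoretic: a good half of the sources exists, but no method can identify it (Theorem 3).
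- The upper bound extends to unknown nonlinear heads (Corollary 4).

## 2 Related Work

**Representation learning.** Tripuraneni et al. (2021), Collins et al. (2021) and Thekumparampil et al. (2021) treat isotropic covariates. Niu et al. (2024) introduced the split-averaging estimator and proved the lower bound $\mathcal R(\lambda_k)\wedge1$. Their upper bound has an extra factor $\sqrt{\lambda_1/\lambda_k}$ in its first term.

The closest work is that of Cai, Chakraborty and Kpotufe (2026), who remove this factor. Their linear regression result allows well-conditioned designs and has no logarithmic loss, but needs $n\gtrsim d$. Their nonlinear results use Gaussian designs that are isotropic or share one covariance.

**Covariate shift.** Du et al. (2021) and Zhang et al. (2024) allow source-specific covariances when $n\gtrsim d$. Even and Massoulié (2025) allow smaller $n$. Their rank-constrained estimator is not known to be efficiently computable, and its error bound does not vanish as $M\to\infty$.

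**Source selection.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove that adaptation to the best sources is impossible in a classification model with a common optimal classifier. Theorem 3 is an impossibility result of this kind for shared subspaces. Theorem 2 is related to irregular identification in random-coefficient panels (Chamberlain, 1992; Graham and Powell, 2012).

**Techniques.** We take the two-replica construction from Niu et al. (2024); see also Kong et al. (2020). Singular value shrinkage with decreasing thresholds appears in Ma et al. (2011), and nearly unbiased shrinkage of bounded slope in Zhang (2010). Cancelling bias with imaginary noise is a known device in measurement error models (Stefanski, 1989). Our analysis uses Lindeberg's replacement method.

## 3 Problem Setup

Source $i\in[M]$ holds $n$ i.i.d. samples, independent of the other sources, with

$$y_{ij}=x_{ij}^\top\theta_i^\star+\xi_{ij},\qquad \theta_i^\star=B^\star\alpha_i^\star .$$

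Here $B^\star\in\mathbb R^{d\times k}$ has orthonormal columns and $k<d$. Write $\Gamma_i=\mathbb E[x_{ij}x_{ij}^\top]$.

**Assumption 1.** For a known constant $K\ge2$, all $i,j$ and all unit vectors $u$,

$$\|\alpha_i^\star\|\le1,\quad \mathbb E[x_{ij}\xi_{ij}]=0,\quad \|\xi_{ij}\|_{\psi_2}\le K,\quad \|u^\top x_{ij}\|_{\psi_2}\le K,\quad K^{-1}I\preceq\Gamma_i\preceq KI .$$

The distributions are otherwise arbitrary and unknown. In particular, the noise may depend on the covariates.

Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of the diversity matrix $D=M^{-1}\sum_i\alpha_i^\star\alpha_i^{\star\top}$. The loss is the principal angle distance

$$\|\sin\Theta(\widehat B,B^\star)\|=\|\widehat B\widehat B^\top-B^\star B^{\star\top}\|,$$

where $\|\cdot\|$ is the spectral norm. For standard Gaussian covariates and noise, with $d,M\ge2k$ and $k\gtrsim\log M$, the minimax error is $\Omega(\mathcal R(\lambda_k)\wedge1)$ (Niu et al., 2024). The table compares upper bounds for unknown, source-specific $\Gamma_i$, ignoring logarithms.

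| Work | Subspace estimated | Requirement | Error |
|---|---|---|---|
| Niu et al. | $\mathrm{span}\{\Gamma_i\theta_i^\star\}$ | $n\ge2$ | at most $\sqrt{\lambda_1/\lambda_k}\,\mathcal R$ |
| Wang et al. | $\mathrm{span}\{\Gamma_i\theta_i^\star\}$ | $n\ge1/\lambda_k$, admissible subset given | $\mathcal R$ |
| Cai et al. | $\mathrm{span}\{\theta_i^\star\}$ | $n\gtrsim d$ | $\mathcal R$ |
| Theorem 1 | $\mathrm{span}\{\theta_i^\star\}$ | $n\gtrsim k$ | $\mathcal R$ |

## 4 Main Results

Section 4.1 explains the difficulty, Section 4.2 gives the estimator, and Section 4.3 gives the impossibility results.

### 4.1 Obstacles Created by Covariate Shift

The local average of $yx$ estimates $\Gamma_i\theta_i^\star$. Suppose $k=1$ and every source has covariance $\Gamma$. Then split averaging targets the direction of $\Gamma B^\star$ on every subpopulation, so screening cannot remove its bias.

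A natural remedy is to alternate local gradient steps with a shared spectral filter. However, a gradient step multiplies each column of the parameter matrix by a different matrix. This contracts the Frobenius norm but can enlarge the spectral norm, and a Frobenius analysis loses a factor $\sqrt k$.

Centered noise stays spread over many directions under such a step. Bias need not, and a nonlinear filter turns noise into bias. We prevent this by making every low-degree polynomial in the noise, without constant term, have mean zero. That is possible over $\mathbb C$.

### 4.2 An Optimal Estimator That Keeps Every Source

Set $\gamma=K^{-2}$, $C_1=\lceil2e^{8/\gamma}\rceil$ and $c_0=e^{-2}/C_1$. Given a lower bound $\lambda$ on $\lambda_k$, let

$$p=\lceil100\log(Nd)\rceil,\qquad T=2\lceil4\gamma^{-1}(p+\log(1/c_0))\rceil,\qquad \mu_t=\max\{(1-\gamma/4)^{2t},\,c_0\lambda\}.$$

**Weights.** Define $\omega_1,\dots,\omega_p\in\mathbb C$ by

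$$\prod_{j=1}^p(1+\omega_jz)=\sum_{l=0}^p\frac{z^l}{l!}.\tag{1}$$

Each source forms $T(T+1)$ disjoint batches. A batch consists of $m=\lfloor n/(pT(T+1))\rfloor$ blocks of $p$ samples. Within a batch, $(x_{bj},y_{bj})$ denotes sample $j$ of block $b$.

**Filter.** Let $\varphi_t(Z)=P\big(\mu_t(Z+\mu_tI)^{-1}\big)$, where

$$P(r)=\Big(\sum_{j=2p}^{C_1p}\frac1j\Big)^{-1}\sum_{j=2p}^{C_1p}\frac1j\sum_{l=0}^{p-1}\binom jl r^l(1-r)^{j-l}.$$

The filter keeps eigenvalues far above $\mu_t$ and removes those far below it. Throughout, $\top$ is the transpose **without** conjugation, and $*$ is the conjugate transpose.

> **Algorithm 1: Complex-weighted split averaging.** Input: $k,K,\lambda$.
>
> For $t=1,\dots,T$:
>
> 1. Each source $i$ runs the following loop twice and sends the two final values of $v$, called $\bar z_i$ and $\tilde z_i$. Start with $a=0$. For $s=1,\dots,t$, take a fresh batch and set
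> $$v\leftarrow a+\frac1{Km}\sum_{b=1}^m\sum_{j=1}^p\omega_j\,x_{bj}(y_{bj}-x_{bj}^\top a),$$
> followed by $a\leftarrow Q_sv$ if $s<t$.
> 2. The server forms $Z_t=M^{-1}\sum_i\bar z_i\tilde z_i^\top$ and broadcasts $Q_t=\varphi_t(Z_t)$.
>
> Output the top $k$ left singular vectors $\widehat B$ of $\operatorname{Re}Q_T$. If an inverse does not exist, output any basis.

Given the weights, the algorithm uses polynomially many arithmetic operations and one singular value decomposition.

**Theorem 1 (Optimal few-shot estimation).** *There are an absolute constant $a_0$ and a constant $C_K$ for which the following holds with $L_0=C_K\log^{a_0}(Nd)$. Suppose that Assumption 1 holds, $n\ge L_0k$ and $0<\lambda\le\lambda_k$. Then, with probability at least $1-(Nd)^{-10}$, Algorithm 1 satisfies*

$$\|\sin\Theta(\widehat B,B^\star)\|\le L_0\,\mathcal R(\lambda).$$

*Without knowledge of $\lambda$, a choice among $O(\log N)$ runs has error at most $6L_0\mathcal R(\lambda_k)$ with the same probability.*

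For $\lambda_k\ge1/n$, the bound is $\widetilde O(\sqrt{d/(N\lambda_k)})$. This is the rate that Wang et al. obtain from a given admissible subpopulation.

In this regime even a genie can gain only logarithmic factors. Take $d\ge2k$ and independent standard Gaussian noise, and reveal all heads and covariate laws. Rotating the weakest direction of $B^\star$ by an angle $\tau$ towards one of $e^{cd}$ separated directions costs $O(KN\lambda_k\tau^2)$ in Kullback–Leibler divergence. The testing argument of Niu et al. (2024, Theorem 5.1) therefore still gives error $\Omega(\sqrt{d/(N\lambda_k)}\wedge1)$.

### 4.3 On the Limits of Source Screening

For isotropic covariates, two samples per source give error $\widetilde O(M^{-1/2})$ in fixed dimension. Covariate shift removes this possibility for every $n\le k$.

**Theorem 2 (More than $k$ samples are necessary).** *Fix $1\le n\le k<d$ and $\rho\in(0,1/2)$. There is $c>0$ such that, for all large $M$ and every estimator, some instance has*

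$$\Pr\big(\|\sin\Theta(\widehat B,B^\star)\|\ge c/\log^2M\big)\ge1/3 .$$

*This instance satisfies Assumption 1 with an absolute $K$. It has independent $N(0,1)$ noise, $\|\Gamma_i-I\|\le\rho$ for all $i$, and $\lambda_k\ge1/(8k)$.*

In high dimension the failure is stronger, and it occurs with Gaussian covariates.

**Theorem 3 (Negative transfer that cannot be screened out).** *Fix $\rho\in(0,1/4]$, $\beta\in(0,1)$ and $A\ge5$. Along a sequence $k\to\infty$ with $d\le2k$, and for any $2\le n\le k^\beta$ and $k^5\le M\le k^A$, there is a random instance with the following properties.*

1. *Covariates are centered Gaussian, with covariance eigenvalues in $[(1-\rho)^2,(1+\rho)^2]$. The noise is independent $N(0,1)$, and $\|\alpha_i^\star\|\le1$. With probability $1-o(1)$, $\lambda_1\asymp\lambda_k\asymp1/k$.*
2. *With probability $1-o(1)$, split averaging has error $o(1)$ on a certain set $\mathcal S$ of $(1/2+o(1))M$ sources.*
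3. *Every estimator that sees all the data has error at least $1/2$ with probability at least $1/2-o(1)$. This holds even if it is given the unordered partition $\{\mathcal S,\mathcal S^c\}$.*

Every source here is exactly well specified, and the full population is already balanced. Since screening followed by training is itself an estimator, no data-driven screening rule can match the genie.

## 5 Extension to Nonlinear Models

Suppose $x_{ij}\sim N(0,\Gamma_i)$ and $\mathbb E[y_{ij}\mid x_{ij}]=h_i(B^{\star\top}x_{ij})$, where $h_i$ is unknown. Define the effective heads

$$\alpha_i^\star=(B^{\star\top}\Gamma_iB^\star)^{-1}\,\mathbb E[y_{ij}B^{\star\top}x_{ij}].$$

For $\Gamma_i=I$ these are the effective heads of Niu et al. and Wang et al.

**Corollary 4.** *Suppose that $K^{-1}I\preceq\Gamma_i\preceq KI$, $\|y_{ij}\|_{\psi_2}\le K$, and the effective heads have norm at most one and span $\mathbb R^k$. Then Theorem 1 holds, with $K$ replaced by a constant depending only on $K$.*

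*Proof.* We use the linear conditional mean argument of Li and Duan (1989). For Gaussian $x$,
$$\mathbb E[x\mid B^{\star\top}x]=\Gamma_iB^\star(B^{\star\top}\Gamma_iB^\star)^{-1}B^{\star\top}x.$$
Hence $\mathbb E[xy]=\Gamma_iB^\star\alpha_i^\star$. The residual $y-x^\top B^\star\alpha_i^\star$ is thus sub-Gaussian and orthogonal to $x$, so Assumption 1 holds. ∎

## 6 Conclusion

Under well-conditioned covariate shift, the local sample size needed for the optimal rate is $k$, up to logarithmic factors. Above this size, an efficient estimator attains the isotropic rate with all sources. Polynomially below it, sources can do harm that the data do not reveal.

Our results are theoretical. We have not optimized the logarithms or the dependence on $K$, which is exponential in $K^2$. The range $k<n<L_0k$ is not settled here.

## References

- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Cai, T., Chakraborty, A., Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
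- Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*.
- Collins, L., Hassani, H., Mokhtari, A., Shakkottai, S. (2021). Exploiting shared representations for personalized federated learning. *ICML*.
- Du, S., Hu, W., Kakade, S., Lee, J., Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Even, M., Massoulié, L. (2025). Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975.
- Graham, B., Powell, J. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*.
- Hanneke, S., Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*
- Hanneke, S., Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.
- Kong, W., Somani, R., Song, Z., Kakade, S., Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.
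- Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.*
- Ma, S., Goldfarb, D., Chen, L. (2011). Fixed point and Bregman iterative methods for matrix rank minimization. *Math. Program.*
- Niu, X., Su, L., Xu, J., Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Thekumparampil, K., Jain, P., Netrapalli, P., Oh, S. (2021). Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.
- Tripuraneni, N., Jin, C., Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*
- Wang, L. M., McLaughlin, C., Su, L. (2026). On the power of source screening for learning shared feature extractors. arXiv:2602.16125.
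- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*
- Zhang, T., Toso, L., Anderson, J., Matni, N. (2024). Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*.

# Appendices

## A Auxiliary Lemmas

In Appendices A and B, the constants $C,c>0$ depend only on $K$. The symbol $L$ denotes $C$ times an absolute power of $p$. All three may change between lines, and $L_0$ is chosen last.

Write $\mathcal R=\mathcal R(\lambda)$. We may assume $L_0\mathcal R<1$, since otherwise there is nothing to prove. Then $\lambda\ge1/N$, and the quantities $L\mathcal R$ and $Lk/n$ below can be made as small as needed.

**Lemma 1 (Weights).** *We have $|\omega_j|\le1$ and $\sum_j\omega_j=1$. Let $\zeta_1,\dots,\zeta_p$ be i.i.d. centered complex random vectors with all moments finite. Then $\mathbb Ef(\sum_j\omega_j\zeta_j)=0$ for every homogeneous holomorphic polynomial $f$ of degree between $1$ and $p$.*

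*Proof.* The coefficients in (1) are positive and nonincreasing. By the Eneström–Kakeya theorem, the roots $-1/\omega_j$ have modulus at least one. Taking logarithms in (1) gives $\sum_j\omega_j=1$ and $\sum_j\omega_j^l=0$ for $2\le l\le p$.

For a complex-linear form $\ell$, the $l$-th formal cumulant of $\ell(\sum_j\omega_j\zeta_j)$ is $\sum_j\omega_j^l$ times that of $\ell(\zeta_1)$. It vanishes for $1\le l\le p$, and so do the first $p$ moments. Powers of linear forms span the homogeneous polynomials. ∎

**Lemma 2 (Martingales).** *Let $F_1,\dots,F_J$, with $J\le N$, be complex matrix martingale differences with dimensions at most $Nd$. Suppose that, almost surely,*

$$\Big\|\sum_j\mathbb E_{j-1}F_jF_j^*\Big\|\le v^2,\qquad\Big\|\sum_j\mathbb E_{j-1}F_j^*F_j\Big\|\le v^2,\qquad\mathbb E_{j-1}\|F_j\|^p\le v^p .$$

*Then all partial sums have norm at most $Cpv$, except with probability $e^{-p/2}$.*

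*Proof.* Replace $F_j$ by zero when its norm exceeds $ev$, and recenter. Some replacement occurs with probability at most $Ne^{-p}$, and the total recentering is at most $Nve^{1-p}$. The conditional variances do not increase. The matrix Freedman inequality (Tropp, 2011) bounds the probability that a new partial sum has norm at least $x$ by $2Nd\exp\big(-\frac{x^2/2}{v^2+2evx/3}\big)$. ∎

**Lemma 3 (Filter).** *On $[0,1]$,*

$$0\le P\le1,\qquad0\le-rP'(r)\le\gamma/8,\qquad1-P(r)\le(eC_1r)^p.$$

*If a complex matrix $R$ satisfies $\|I-R\|\le c_1:=2^{-C_1-3}$, then $\|P(R)\|\le4^{-p}$. Also $P(1)=0$.*

*Proof.* $P(r)$ is an average of the probabilities $\Pr(\mathrm{Bin}(j,r)<p)$. This gives $0\le P\le1$, $P(1)=0$ and $1-P(r)\le\binom{C_1p}{p}r^p$.

The normalizing sum $\sum_j1/j$ is at least $8/\gamma$. Its product with $-rP'(r)$ equals $\sum_j\binom{j-1}{p-1}r^p(1-r)^{j-p}$. This is a sum of negative binomial probabilities, so it lies in $[0,1]$.

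Finally, every term of $P$ has $l<p<j-l$. Hence $\|P(R)\|\le2^{C_1p}2^pc_1^p=4^{-p}$. ∎

## B Proof of Theorem 1

### B.1 The noise-free iteration

Let $\Theta^\star=M^{-1/2}[\theta_1^\star,\dots,\theta_M^\star]$ and $G_i=I-\Gamma_i/K$, so that $0\preceq G_i\preceq(1-\gamma)I$. Define the affine map $\mathcal G$ column by column:

$$\mathcal G(A)_i=\Theta_i^\star+G_i(A_i-\Theta_i^\star).$$

It fixes $\Theta^\star$ and is $(1-\gamma)$-Lipschitz in Frobenius norm. Put $\mathcal T_t(V)=\varphi_t(VV^\top)V$ and

$$V_1^\circ=\mathcal G(0),\qquad V_{t+1}^\circ=\mathcal G(\mathcal T_t(V_t^\circ)),\qquad H_t=V_t^\circ V_t^{\circ\top},\qquad W_t=(H_t+\mu_tI)^{-1/2}.$$

These matrices are real and deterministic.

**Lemma 4.**

1. *On real matrices, $\mathcal T_t$ is $(1+\gamma/4)$-Lipschitz in Frobenius norm.*
2. *$H_t$ has at most $Ck$ eigenvalues above $c_1\mu_t/2$, and $\|W_tV_t^\circ\|_F\le C\sqrt k$.*
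3. *$\|\varphi_T(H_T)-B^\star B^{\star\top}\|\le CNe^{-p}$.*

*Proof.* The map $\mathcal T_t$ applies the odd function $g(\sigma)=\sigma P(r)$, with $r=\mu_t/(\sigma^2+\mu_t)$, to singular values. By Lemma 3,
$$g'=P(r)-2r(1-r)P'(r)\in[0,1+\gamma/4].$$
A Lipschitz function applied to symmetric matrices keeps its Lipschitz constant in Frobenius norm (Bhatia, 1997, Lemma VII.5.5). Applying this to symmetric dilations proves part 1.

Lemma 3 also gives $|\sigma-g(\sigma)|\le C\sqrt{\mu_t}$. If $\mu_t=c_0\lambda$ and $\sigma\ge\sqrt\lambda$, it gives $|\sigma-g(\sigma)|\le\sigma e^{-p}$. Thus $\|\mathcal T_t(\Theta^\star)-\Theta^\star\|_F$ is at most $C\sqrt{k\mu_t}$ for all $t$. It is at most $e^{-p}$ for $t\ge T/2$, because then $\mu_t=c_0\lambda$. Moreover,

$$\|V_{t+1}^\circ-\Theta^\star\|_F\le(1-\gamma/2)\|V_t^\circ-\Theta^\star\|_F+\|\mathcal T_t(\Theta^\star)-\Theta^\star\|_F .$$

Since $\sqrt{\mu_{t+1}}\ge(1-\gamma/4)\sqrt{\mu_t}$ and $k\lambda\le1$, induction yields

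$$\|V_t^\circ-\Theta^\star\|_F\le C\sqrt{k\mu_t},\qquad\|V_T^\circ-\Theta^\star\|_F\le Ce^{-p}.$$

The eigenvalues of $H_t$ after the $k$-th therefore sum to at most $Ck\mu_t$, which proves part 2.

For part 3, the scalar function $\varphi_T$ is $\mu_T^{-1}$-Lipschitz on $[0,\infty)$, and $\varphi_T(\Theta^\star\Theta^{\star\top})$ is within $e^{-p}$ of $B^\star B^{\star\top}$. ∎

### B.2 Stability over the complex numbers

Define

$$\Phi_t(Y)=\varphi_t(H_t+W_t^{-1}YW_t^{-1}),\qquad\mathcal Y_t(V)=W_t(VV^\top-H_t)W_t .$$

Then $\mathcal T_t(V)=\Phi_t(\mathcal Y_t(V))V$. We drop the index $t$ in the next lemma.

**Lemma 5.** *For complex $Y,Y'$ of norm at most $p^{-2}$,*

$$\Phi(Y')-\Phi(Y)=\sqrt\mu\int A_z(Y')\,(Y'-Y)\,A_z'(Y)\,W\,d\nu(z),\tag{2}$$

*where $\nu$ is a fixed probability measure and $\|A_z\|,\|A_z'\|\le Cp^2$. Furthermore, for some $\eta=cp^{-6}$:*

1. *If $\|Y\|\le3\eta$, then $\|\Phi(Y)\|\le1+\gamma/2$ and $\|\Phi(Y)\|_F\le C\sqrt{kp}$.*
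2. *On the complex ball $\|V-V^\circ\|\le\eta\sqrt\mu$, the map $\mathcal T$ is holomorphic and $(1+\gamma/2)$-Lipschitz in Frobenius norm.*

*Proof.* Put $S=\sqrt\mu\,W$ and $R=S(I+Y)^{-1}S$, so that $\Phi(Y)=P(R)$. Define $R'$ from $Y'$ in the same way. Take the contour at distance $4p^{-2}$ from $[0,1]$. Since $\deg P\le Cp$, Bernstein's ellipse inequality gives $|P|\le(1+C/p)^{Cp}\le C$ on this contour. We have

$$P(R')-P(R)=\frac1{2\pi\mathrm i}\oint P(z)(z-R')^{-1}(R'-R)(z-R)^{-1}dz,$$
$$R'-R=-S(I+Y')^{-1}(Y'-Y)(I+Y)^{-1}S,\qquad S(z-R)^{-1}=\big(z-S^2(I+Y)^{-1}\big)^{-1}S .$$

The matrices $R$, $R'$ and $S^2(I+Y)^{-1}$ lie within $2p^{-2}$ of $S^2$, which is symmetric with spectrum in $[0,1]$. Their resolvents on the contour have norm at most $p^2$. This proves (2).

*Part 1.* The spectral bound follows from (2) and $\|\Phi(0)\|\le1$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $c_1\mu/2$, and set $R''=R+\Pi(I-S^2)$. Then $\|I-R''\|\le c_1/2+6\eta\le c_1$, so $\|P(R'')\|_F\le\sqrt d\,4^{-p}\le1$.

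The range of $P(R)-P(R'')$ lies in $\sum_{j<\deg P}R^j\operatorname{range}(\Pi)$. This difference therefore has rank at most $Ckp$ and norm at most $3$. The Frobenius bound follows.

*Part 2.* On the larger ball $\|V-V^\circ\|\le\sqrt\mu/(3p^2)$, we have

$$\|WV\|\le2,\qquad\|\mathcal Y(V)\|\le\frac{3\|V-V^\circ\|}{\sqrt\mu},\qquad\|\mathcal Y(V')-\mathcal Y(V)\|_F\le\frac{4\|V'-V\|_F}{\sqrt\mu}.\tag{3}$$

By (2), $\mathcal T$ is holomorphic there, and its derivative has norm at most $Cp^4$ as an operator between Frobenius norms. At $V^\circ$ the derivative is the complexification of the real derivative, so its norm is at most $1+\gamma/4$. Apply the Schwarz lemma to the derivative along complex lines through $V^\circ$. On the smaller ball, its norm is then at most $1+\gamma/4+Cp^6\eta\le1+\gamma/2$. ∎

### B.3 Propagation of weighted noise

A *state in round $t$* is a tuple $(Y_1,\dots,Y_t)$. It determines a full trajectory by

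$$V_1=\mathcal G(0),\qquad Q_s=\Phi_s(Y_s),\qquad V_{s+1}=\mathcal G(Q_sV_s),\qquad Y_s=\mathcal Y_s(V_s)\ \text{ for }s>t.$$

Thus all rounds after $t$ are noise-free. Put $\Delta_s=(V_s-V_s^\circ)/\sqrt{\mu_s}$. The *deviation* of the state is

$$\max\Big\{\max_{s\le t}\|Y_s\|/3,\ \max_{s\le T}\|\Delta_s\|\Big\},$$

or infinity if the trajectory is undefined.

Suppose the deviation is at most $\eta$. By (3), $\|Y_s\|\le3\eta$ for all $s\le T$. Write
$$Q_sV_s-\Phi_s(0)V_s^\circ=Q_s(V_s-V_s^\circ)+(Q_s-\Phi_s(0))V_s^\circ.$$
Lemmas 4 and 5 then give $\|\Delta_{s+1}\|_F\le(1-\gamma/4)\|\Delta_s\|_F+C\sqrt k$. Consequently, for all $s$,

$$\|W_sV_s\|_F\le C\sqrt k,\qquad\|G_iQ_s\|\le1-\gamma/2\le\sqrt{\mu_{s+1}/\mu_s}.\tag{4}$$

The next lemma is the step that avoids the loss of $\sqrt k$.

**Lemma 6.** *Fix a state in round $t$ with deviation at most $\eta/2$. Let $\Xi_1,\dots,\Xi_J$, with $J\le N$, be independent complex $d\times d$ matrices satisfying:*

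- *(i) $\mathbb Ef(\Xi_j)=0$ for every homogeneous holomorphic polynomial $f$ of degree $1,\dots,p$;*
- *(ii) $\sum_j\mathbb E|\operatorname{tr}(F^*\Xi_j)|^2\le\varepsilon^2\|F\|_F^2/d$ for every $F$;*
- *(iii) $(\mathbb E\|\Xi_j\|_F^{p^2})^{1/p^2}\le\varepsilon/\sqrt k$.*

*If $\varepsilon\le1/L$ for a large enough $L$, then adding $\sum_j\Xi_j$ to $Y_t$ increases the deviation by at most $L\varepsilon$, except with probability $(T+1)e^{-p/2}$.*

*Proof.* Freeze $Y_1,\dots,Y_{t-1}$. Call a value $Y$ of $Y_t$ *good* if the resulting deviation is at most $3\eta/4$. For $t<u\le T$, let $\mathcal F(Y)$ be the resulting $\Delta_u$.

*Step 1: Taylor expansion.* For good $Y$, define the seminorm

$$|\Xi|_Y=Cp^2\Big(\int\|\Xi A_z'(Y)W_tV_t\|_F^2\,d\nu(z)\Big)^{1/2}\le Cp^4\|\Xi\|_F .$$

Let $\varrho=c\eta p^{-4}$, with $c$ so small that $\|\Xi\|_F\le\varrho$ implies $|\Xi|_Y\le\eta/8$. For such $\Xi$, equation (2) shows that replacing $Y$ by $Y+\Xi$ moves $\Delta_{t+1}$ by at most $|\Xi|_Y$ in Frobenius norm. By Lemma 5(2) and induction, each later $\Delta_s$ moves by no more than this and stays in the ball of radius $\eta$.

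Hence $\mathcal F$ is holomorphic on this neighborhood of $Y$, and $\|\mathcal F(Y+\Xi)-\mathcal F(Y)\|_F\le|\Xi|_Y$. Let $F_l$ be its homogeneous Taylor term of degree $l$ at $Y$. Cauchy's estimate and homogeneity give, for every $\Xi$,

$$\|F_l(\Xi)\|_F\le|\Xi|_Y\,(\|\Xi\|_F/\varrho)^{l-1}.\tag{5}$$

*Step 2: a martingale.* Add the $\Xi_j$ one at a time, in uniformly random order, and stop when $Y$ is no longer good. When $j$ terms remain, the next term $\Xi$ is conditionally a uniform mixture of them. It satisfies (i), (iii) and

$$\mathbb E|\operatorname{tr}(F^*\Xi)|^2\le\sigma^2\|F\|_F^2,\qquad\sigma^2=\frac{\varepsilon^2}{dj}.\tag{6}$$

Here and in Steps 3 and 4, expectations are conditional on the past. By (i), the matrices $\sum_{l=1}^pF_l(\Xi)$ are martingale differences. We take $\varepsilon\le\varrho/e^2$. Then (5) and (iii) show that $\sum_{l=1}^p\|F_l(\Xi)\|_F$ has $p$-th moment at most $(L\varepsilon)^p$.

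*Step 3: variance of the linear term.* We have $\|F_1(\Xi)\|_F\le L\|\Xi\|_F$. Applying (6) to each of $d$ coordinates gives $\mathbb E\|F_1(\Xi)h\|^2\le Ld\sigma^2$ for unit $h\in\mathbb C^M$.

For the other side, let a dot denote the derivative in direction $\Xi$, and set $\mathcal K_s(\Xi)=\mu_s^{-1/2}\dot Q_sW_s^{-1}$. By (2), (3) and Step 1, $\|\mathcal K_s(\Xi)\|_F\le L\|\Xi\|_F$. Differentiating the recursion shows that column $i$ of $F_1(\Xi)$ is

$$\sum_{s=t}^{u-1}\Lambda_{is}\,\mathcal K_s(\Xi)\,(W_sV_s)_i,\qquad\Lambda_{is}=\sqrt{\mu_s/\mu_u}\,(G_iQ_{u-1})\cdots(G_iQ_{s+1})G_i .$$

By (4), $\|\Lambda_{is}\|\le1$. Apply (6) to each column. For unit $f\in\mathbb C^d$, we obtain

$$\mathbb E\|f^*F_1(\Xi)\|^2\le LT\sigma^2\sum_s\|W_sV_s\|_F^2\le Ld\sigma^2.$$

*Step 4: variance of the higher terms.* By (6), $\mathbb E\|\Xi A\|_F^2\le d\sigma^2\|A\|_F^2$ for any fixed $A$. Together with (4), this gives $\mathbb E|\Xi|_Y^2\le Lkd\sigma^2$.

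On the event $\|\Xi\|_F\le e\varepsilon/\sqrt k$, inequality (5) gives $\sum_{l=2}^p\|F_l(\Xi)\|_F\le|\Xi|_Y/\sqrt k$. The complementary event has probability at most $e^{-p^2}$. By Cauchy–Schwarz and Step 2,

$$\mathbb E\Big\|\sum_{l=2}^pF_l(\Xi)\Big\|_F^2\le Ld\sigma^2+L\varepsilon^2e^{-p^2/2}\le Ld\sigma^2 .$$

*Step 5: conclusion.* Both predictable variations are at most $\sum_jL\varepsilon^2/j\le L\varepsilon^2$. By Lemma 2, all partial sums of the martingale have norm at most $L\varepsilon$.

Except with probability $Ne^{-p^2}$, every $\|\Xi_j\|_F$ is at most $e\varepsilon$. By (5), the Taylor remainders then total at most $NL\varepsilon e^{-p}$. So each $\Delta_u$ moves by at most $L\varepsilon$, up to and including the stopping time.

The same bound holds for $Y_t$ itself, by (6) and Lemma 2. Since $L\varepsilon<\eta/4$, the process does not stop early. ∎

### B.4 Completing the proof

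We reveal the data in $T(T+1)$ *phases*. A phase reveals one batch of one run at every source. The phases of a round cover the first run and then the second.

During round $t$, let $\bar z_i,\tilde z_i$ denote the conditional means of the two outputs given the data revealed so far, and set

$$Y_t=W_t\Big(M^{-1}\sum_i\bar z_i\tilde z_i^\top-H_t\Big)W_t .$$

At the start of the round, $\bar z_i=\tilde z_i=\sqrt M(V_t)_i$, so $Y_t=\mathcal Y_t(V_t)$. By (3), passing to a new round does not increase the deviation. At the end of the round, $\Phi_t(Y_t)$ is the algorithm's $Q_t$.

The initial deviation is zero. We show inductively that each phase adds at most $L\mathcal R$. The deviation then stays below $T(T+1)L\mathcal R\le\eta/2$.

**Local errors.** In a run at source $i$, step $s$ has the form

$$v^s=(I-G_i)\theta_i^\star+G_ia+e_i^s,\qquad e_i^s=\sum_{b=1}^me_{ib},$$
$$e_{ib}=\frac1{Km}\sum_{j=1}^p\omega_j\big[x_{bj}(y_{bj}-x_{bj}^\top a)-\Gamma_i(\theta_i^\star-a)\big].$$

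Given the past, the $e_{ib}$ are independent and centered. Suppose $\|a\|\le4/\gamma$. Then each bracket is sub-exponential in every direction, with norm at most $C$. For $2\le q\le p^2$ and any matrix $A$ determined by the past, the Minkowski and Marcinkiewicz–Zygmund inequalities give

$$(\mathbb E\|Ae_{ib}\|^q)^{1/q}\le L\|A\|_F/n,\qquad(\mathbb E\|Ae_i^s\|^q)^{1/q}\le L\|A\|_F/\sqrt n .\tag{7}$$

Unrolling the run gives

$$v^u=\sqrt M(V_u)_i+\sum_{s\le u}\Pi_{isu}e_i^s,\qquad\Pi_{isu}=(G_iQ_{u-1})\cdots(G_iQ_s).$$

By (4), $\|\Pi_{isu}\|\le1$ and $\|\sqrt M(V_u)_i\|\le2/\gamma$. We now use (7), Lemma 5(1) and Markov's inequality. Except with probability $MTe^{-p}$ per phase,

$$\|e_i^s\|\le L\sqrt{d/n},\qquad\|Q_u\Pi_{isu}e_i^s\|\le L\sqrt{k/n}\le1/T\quad(s\le u<t)$$

for all $i$. This maintains the bound $\|a\|\le4/\gamma$ throughout the run.

Next apply Lemma 2 to the matrix with independent columns $M^{-1/2}\Pi_{ist}e_i^s$. By (7), its norm is at most $L\sqrt{(M+d)/N}$. Summing over phases, at all times

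$$\|\tilde z_i\|\le L\big(1+\sqrt{d/n}\big),\qquad\big\|M^{-1/2}W_t[\tilde z_1,\dots,\tilde z_M]\big\|^2\le L\Big(1+\frac{M+d}{N\mu_t}\Big).\tag{8}$$

The same bounds hold for $\bar z_i$.

**One phase.** Revealing batch $s$ of the first run adds to $Y_t$ the conditionally independent matrices

$$\Xi_{ib}=M^{-1}W_t\Pi_{ist}e_{ib}\,\tilde z_i^\top W_t .$$

The second run gives transposes of this form, with $\bar z_i$ in place of $\tilde z_i$. Lemma 1 gives condition (i) of Lemma 6. By (7), (8) and $\mu_t\ge c_0\lambda$,

$$\sum_{i,b}\mathbb E|\operatorname{tr}(F^*\Xi_{ib})|^2\le\frac L{N\mu_t}\Big(1+\frac{M+d}{N\mu_t}\Big)\|F\|_F^2\le\frac{L\mathcal R^2}d\|F\|_F^2 .$$

Since $d,n\ge k$, we also have

$$(\mathbb E\|\Xi_{ib}\|_F^{p^2})^{1/p^2}\le\frac{Ld}{N\mu_t}\Big(\frac1{\sqrt d}+\frac1{\sqrt n}\Big)\le\frac{L\mathcal R^2}{\sqrt k}.$$

Lemma 6 therefore applies with $\varepsilon=L\mathcal R$, which completes the induction. The total failure probability is at most $CMT^3e^{-p/2}\le(Nd)^{-20}$.

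**Output.** By (2) and Lemma 4(3), $\delta:=\|\operatorname{Re}Q_T-B^\star B^{\star\top}\|\le L\mathcal R$. The $(k+1)$-st singular value of $\operatorname{Re}Q_T$ is at most $\delta$. Hence $\|(I-\widehat B\widehat B^\top)B^\star\|\le2\delta$, which proves the first claim.

**Unknown $\lambda$.** We use Lepski's method. For $0\le j\le\lceil\log_2N\rceil$, let $\widehat B_j$ be the output for $\lambda=2^{-j}$, and put $\epsilon_j=L_0\mathcal R(2^{-j})$. Select the smallest $j$ for which $\widehat B_j$ is within $2\epsilon_{j'}$ of $\widehat B_{j'}$ for all $j'\ge j$.

The claim is trivial if $\lambda_k<1/N$. Otherwise, let $j^*$ be the first index with $2^{-j^*}\le\lambda_k$. With the required probability, all runs with $j\ge j^*$ succeed. The selected index is then at most $j^*$, and its error is at most $3\epsilon_{j^*}\le6L_0\mathcal R(\lambda_k)$. ∎

## C Proof of Theorem 2

Constants in this appendix depend on $d,k,\rho$.

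**Covariates.** Perturb $\{\pm1\}^d$ slightly to obtain a set $\mathcal X$ in which any $k$ distinct points have linearly independent projections on the first $k$ coordinates. Let $\sigma$ be the uniform measure on a small ball of probability vectors $\pi$ on $\mathcal X$, centered at the uniform vector.

A source with parameter $\pi$ draws $z\sim\pi$ and sets $x=\pm z$ with an independent fair sign. If the perturbation and the ball are small enough, $x$ has an absolute sub-Gaussian norm and its covariance is within $\rho$ of $I$.

For a multiset $\mathbf m$ of $n$ points, let $\pi^{\mathbf m}$ be the corresponding monomial. These monomials are linearly independent on the ball, because a homogeneous polynomial that vanishes there vanishes on an open cone. So there are bounded functions $\phi_{\mathbf m}$ with

$$\int\pi^{\mathbf m'}\phi_{\mathbf m}\,d\sigma=\mathbf 1\{\mathbf m=\mathbf m'\}\int\pi^{\mathbf m}d\sigma .$$

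**Two hypotheses.** Let $B_0=[e_1,\dots,e_k]$. Obtain $B_t$ by replacing $e_k$ with $e_k\cos t+e_{k+1}\sin t$. Let $\psi(\alpha)$ be the distance from $\alpha$ to the complement of the shell $\{1/2\le\|\alpha\|\le3/4\}$, and let $f$ be the probability density proportional to $e^{-1/\psi}$.

Under the first hypothesis, $B^\star=B_0$ and each source independently draws $(\pi,\alpha)\sim\sigma\otimes f$.

Let $X_{\mathbf m}$ have the distinct points of $\mathbf m$ as rows. Since $n\le k$, the matrix $X_{\mathbf m}B_t$ has full row rank for small $t$. The matrix

$$T_{\mathbf m}=I+(X_{\mathbf m}B_t)^+X_{\mathbf m}(B_0-B_t)$$

satisfies $X_{\mathbf m}B_tT_{\mathbf m}=X_{\mathbf m}B_0$ and $\|T_{\mathbf m}-I\|\le Ct$. Let $f_{\mathbf m}$ be the density of $T_{\mathbf m}\alpha$ for $\alpha\sim f$. With respect to $d\sigma\,d\alpha$, define the signed density

$$F(\pi,\alpha)=f(\alpha)+\sum_{\mathbf m}\phi_{\mathbf m}(\pi)\big(f_{\mathbf m}(\alpha)-f(\alpha)\big).$$

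It has total mass one and is supported on $\|\alpha\|\le1$. It also satisfies $\int\pi^{\mathbf m}F\,d\sigma=f_{\mathbf m}\int\pi^{\mathbf m}d\sigma$. Therefore $B_t$ with the signed prior $F$ gives exactly the same law for one source's data as the first hypothesis.

**Removing the negative part.** On the unit ball, $|\psi(T_{\mathbf m}^{-1}\alpha)-\psi(\alpha)|\le Ct$. Where $\psi\ge A\sqrt t$, we thus have $|f_{\mathbf m}/f-1|\le C(A^{-2}+t)$. For a large constant $A$ and small $t$, this makes $F\ge0$ there. Elsewhere, $f$ and all $f_{\mathbf m}$ are at most $Ce^{-c/\sqrt t}$.

The negative part of $F$ thus has mass at most $Ce^{-c/\sqrt t}$. Under the second hypothesis, we take $B^\star=B_t$ and use the normalized positive part of $F$ as the prior.

The two laws of the full data are within total variation distance $CMe^{-c/\sqrt t}$. This tends to zero for $t=c^2/(4\log^2M)$. The two subspaces are at distance $\sin t$, so any estimator has error at least $(\sin t)/2$ with probability at least $1/2-o(1)$ under one hypothesis.

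Under both priors, $\mathbb E\alpha\alpha^\top\succeq(1/(4k)-o(1))I$. Hence $\lambda_k\ge1/(8k)$ with probability tending to one. Fixing a suitable realization of the sources' parameters proves the theorem. ∎

## D Proof of Theorem 3

**Construction.** Choose an integer $\ell\ge3$ with $(\ell-1)(1-\beta)>A+1$. Let $q\to\infty$ through even integers, and set $d=\ell q$ and $k=(\ell-\frac12)q$. Constants below depend on $\ell$ and $\rho$.

Split $\mathbb R^d$ into $\ell$ blocks of dimension $q$. Split the last block into orthogonal halves $E_+$ and $E_-$. For a sign $s$, let $B_s$ be an orthonormal basis for the first $\ell-1$ blocks together with $E_s$. Draw $s$ uniformly and set $B^\star=B_s$.

Each source independently draws:

- a uniform sign $t$;
- $h$ uniformly from the sphere of radius $1/\sqrt2$ in $E_t$;
- $w$ uniformly from the sphere of radius $1/\sqrt2$ in $E_s\cap h^\perp$;
- independent Haar orthogonal $q\times q$ matrices $O_1,\dots,O_{\ell-1}$;
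- independent uniform unit vectors $f_1,\dots,f_{\ell-2}\in\mathbb R^q$.

Set $f_{\ell-1}=0$ and $\tau=1/(2\sqrt\ell)$. Define unit vectors $u_\ell=w-h$ and $u_j=O_ju_{j+1}$. The blocks of the regression parameter are

$$\theta^{(j)}=\tau(\rho^{j-1}u_j+O_jf_j)\quad(j<\ell),\qquad\theta^{(\ell)}=\tau\rho^{\ell-1}w .$$

Thus $\theta\in\operatorname{span}(B_s)$ and $\|\theta\|\le1$. Each sample uses a fresh $\zeta\sim N(0,I_d)$ and sets

$$x^{(j)}=\zeta^{(j)}-\rho O_j\zeta^{(j+1)}\quad(j<\ell),\qquad x^{(\ell)}=\zeta^{(\ell)} .$$

The covariance $\Gamma$ has eigenvalues in $[(1-\rho)^2,(1+\rho)^2]$. A telescoping sum gives

$$\theta^\top x/\tau=u_1^\top\zeta^{(1)}+\rho^{\ell-1}h^\top\zeta^{(\ell)}+\sum_{j\le\ell-2}(O_jf_j)^\top x^{(j)}.\tag{9}$$

Let $\mathcal S$ consist of the sources with $t=s$. It contains $(1/2+o(1))M$ sources with probability $1-o(1)$.

**Parts 1 and 2.** Put $g=\Gamma\theta$, the source's mean of $yx$. Given $s$ and $t$, the laws of $\theta$ and $g$ are invariant under block-diagonal orthogonal maps that preserve $E_+$ and $E_-$. Their second moment matrices are therefore block diagonal. They are scalar on each of the first $\ell-1$ blocks and on each of $E_\pm$.

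Every block of $\theta$ has expected squared norm of constant order. So the $k$ nonzero eigenvalues of $\mathbb E[\theta\theta^\top\mid s]$ are of order $1/k$. The empirical second moment differs from this matrix by $O_P(M^{-1/2})=o_P(1/k)$ in Frobenius norm. This proves part 1.

By (9), $g^{(\ell)}=\tau\rho^{\ell-1}h$. Hence $g\in\operatorname{span}(B_s)$ for sources in $\mathcal S$. For $j\le\ell-2$, the block $g^{(j)}$ depends on $f_j$ through the term $\tau(1+\rho^2)O_jf_j$. The block $g^{(\ell-1)}$ depends on $f_{\ell-2}$ through $-\tau\rho f_{\ell-2}$.

The $f_j$ are independent and centered, so every block of $g$ has expected squared norm at least a constant. It follows that $\mathbb E[gg^\top\mid s,\,t=s]$ has range $\operatorname{span}(B_s)$ and $k$-th eigenvalue at least $c/k$.

Split averaging takes the top $k$ singular vectors of $|\mathcal S|^{-1}\sum_{i\in\mathcal S}\bar z_i\tilde z_i^\top$. Here $\bar z_i$ and $\tilde z_i$ are ordinary averages of $yx$ over two halves of the local data. This matrix has mean $\mathbb E[gg^\top\mid s,\,t=s]$ and Frobenius fluctuation $O_P(d/\sqrt M)$. The subspace error is therefore $O_P(kd/\sqrt M)=o_P(1)$, which proves part 2.

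**Part 3.** We couple one source under $s=+$ with one under $s=-$, marking the latter by primes. They share $t$, $h$, the $f_j$ and all $n$ vectors $\zeta$. Given $h$, draw $w$ and $w'$ independently.

Proceed from $j=\ell-1$ down to $j=1$. Let $\Pi_j$ project onto the span of $f_j$ and the $n$ vectors $\zeta^{(j+1)}$. Choose an orthogonal map $R_j$ that fixes this span pointwise and sends $(I-\Pi_j)u_{j+1}'$ to a positive multiple of $(I-\Pi_j)u_{j+1}$. Draw a fresh Haar matrix $O_j$ and set $O_j'=O_jR_j$.

Conditionally on all earlier draws, $O_j'$ is Haar. Both sources therefore have the correct law. By construction, they have identical covariates, and $O_j'f_j=O_jf_j$.

Let $\delta_j=u_j-u_j'$. Since $u_{j+1}$ and $u_{j+1}'$ are unit vectors,

$$\begin{aligned}\|\delta_j\|^2&=\|\Pi_j\delta_{j+1}\|^2+\big(\|(I-\Pi_j)u_{j+1}\|-\|(I-\Pi_j)u_{j+1}'\|\big)^2\\&\le\|\Pi_j\delta_{j+1}\|^2\Big(1+\frac4{\|(I-\Pi_j)u_{j+1}\|^2}\Big).\end{aligned}$$

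The projector $\Pi_j$ is uniformly distributed, has rank $\nu\le n+1$, and is independent of $(u_{j+1},u_{j+1}')$. For large $q$, we have $\nu\le q/2$. The moments of the beta distribution then give, for any fixed unit vector $u$,

$$\mathbb E\|\Pi_ju\|^2=\nu/q,\qquad\mathbb E\|\Pi_ju\|^4\le3(\nu/q)^2,\qquad\mathbb E\|(I-\Pi_j)u\|^{-4}\le16 .$$

By Cauchy–Schwarz, $\mathbb E\|\delta_j\|^2\le(58n/q)\,\mathbb E\|\delta_{j+1}\|^2$. Thus $\mathbb E\|\delta_1\|^2\le4(58n/q)^{\ell-1}$.

By (9), the conditional means of two coupled labels differ by $\tau\delta_1^\top\zeta^{(1)}$, and $\zeta^{(1)}$ is independent of $\delta_1$. Consider the two laws of all the data, including every source's sign $t$. By joint convexity, their Kullback–Leibler divergence is at most

$$\tfrac12N\tau^2\,\mathbb E\|\delta_1\|^2\le k^{A+1}\big(58\,\ell\,k^{\beta-1}\big)^{\ell-1}=o(1).$$

By Pinsker's inequality, no test identifies $s$ with probability above $1/2+o(1)$. Since $\|\sin\Theta(B_+,B_-)\|=1$, an estimate with error below $1/2$ identifies $s$. This proves part 3. ∎
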